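# Short Step Affine Scaling Succeeds for Strictly Feasible Semidefinite Programs with a Perturbed Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Muramatsu showed that the affine scaling algorithm with a fixed stepsize, however small, can converge to a non-optimal point of a semidefinite program. We show that this failure does not extend to all self-concordant barriers. For each $n$ there exists a self-concordant barrier for the cone of $n\times n$ positive semidefinite matrices, with parameter polynomial in $n$, for which the short step algorithm converges in objective value on every program having primal and dual interior feasible solutions. This holds from every interior starting point and for every fixed stepsize $\lambda\le1$. The number of iterations is polynomial in $n$, $1/\lambda$, the number of digits of accuracy, and the logarithm of a condition number of the starting point. Up to a constant factor, the barrier and its first two derivatives can be taken $\epsilon$-close to those of $-\log\det$, at a cost polynomial in $1/\epsilon$. The third derivative cannot be close as well. We count iterations only, and do not bound the cost of evaluating the barrier.

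## 1 Introduction

The affine scaling algorithm of Dikin [5] repeatedly minimizes the objective function over an ellipsoid which is centered at the current point and defined by the Hessian of a barrier. It has no centering step and no barrier weight to update. For linear programming (LP), Tsuchiya and Muramatsu [19] proved global convergence even for long steps, up to $2/3$ of the way to the boundary. Mascarenhas [11] showed that the ratio $0.999$ can fail.

For semidefinite programming (SDP), the continuous trajectories still converge (Goldfarb and Scheinberg [8]), but the discrete algorithm need not reach an optimum. Muramatsu [12] gave a nondegenerate, strictly complementary program of order two on which every fixed stepsize fails from a region of starting points. Muramatsu and Vanderbei [13] found similar failures for several primal-dual directions.

The known remedies change the rule of the iteration. Qian, Liao and Sun [17] use an Armijo-type stepsize, and prove that all accumulation points are optimal, from any interior starting point, when the optimal set is nonempty and bounded. De Klerk, Roos and Terlaky [4] and Berkelaar, Sturm and Zhang [3] obtain polynomial bounds for primal-dual variants. Renegar and Sondjaja [18] do so for a primal method in which a circumscribed cone replaces the ellipsoid. These polynomial bounds rely on the centrality of the iterates.

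The original iteration makes sense for any self-concordant barrier in the sense of Nesterov and Nemirovskii [16]. Muramatsu's proof suggests that the choice of barrier should not matter, because a step nearly tangent to a curved boundary uses up a fixed fraction of the distance to that boundary. We therefore ask to which barriers his theorem extends, and we obtain the following answers. Derivatives are measured in the local norm of the given barrier.

* Every $\nu$-self-concordant barrier in dimension $N$ has a perturbation, of size at most $\epsilon$ up to the second derivative, for which the short step algorithm converges in objective value from every interior point, with a polynomial iteration bound. One perturbation serves all linear equality constraints, all linear objectives with bounded level sets, and all fixed stepsizes below an inverse polynomial in $N$, $\nu$ and $1/\epsilon$ (Theorem 6). After rescaling, every fixed stepsize $\lambda\le1$ is allowed (Corollary 7).
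* On Muramatsu's program, stepsizes $\lambda\le1/2$ still fail for every perturbation of $-\log\det$ which is small up to the third derivative. They also fail if the first derivative is small and the second is small compared with $\lambda$ (Theorem 8).

Thus the failure persists in a $C^3$ neighborhood of the logarithmic barrier, and in no $C^2$ neighborhood. We know of no earlier barrier for which the fixed step algorithm is globally convergent for SDP.

The idea is as follows. In the coordinates given by the gradient of the barrier, the continuous trajectories are straight lines (Bayer and Lagarias [2]). A discrete step leaves its line by a second order error, which is the difference between a natural gradient step and a mirror descent step [9]. We add rapid oscillations to the barrier, chosen so that these errors add up to a centering step whatever the objective is. Small rapid oscillations are familiar from Nash's embedding theorem [14], and their ability to produce a net drift is familiar from averaging theory [10].

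Section 2 defines the algorithm, Section 3 constructs the barrier, and Section 4 proves convergence. Section 5 contains the negative results, and Section 6 discusses limitations.

## 2 The Affine Scaling Algorithm for a General Barrier

Our main interest is the SDP problem
$$\min\ C\bullet X\quad\text{subject to}\quad A_i\bullet X=b_i\ \text{ for all } i,\quad X\succeq0,\tag{1}$$
with symmetric matrices of order $n$. It is a special case of
$$\min\ c^tx\quad\text{subject to}\quad x\in\overline Q\cap(x_0+L),\tag{2}$$
where $Q\subset R^N$ is an open convex set containing no line, $L$ is a linear subspace, and $x_0\in Q$ is the starting point.

**We assume throughout that the objective is not constant on the feasible region and that its feasible level sets are bounded.** For (1), boundedness holds when the dual has an interior feasible solution. We denote the optimal value by $c^*$.

Let $f$ be a $\nu$-self-concordant barrier for $Q$, where $\nu\ge1$. Put $\langle h,h'\rangle_x=f''(x)[h,h']$. The symbol $\|\cdot\|_x$ denotes the associated norm of a vector, and also the operator norm of a multilinear form. Thus $f$ is of class $C^3$, tends to infinity at the boundary, and satisfies $f''\succ0$, $\|f'(x)\|_x\le\sqrt\nu$ and $\|f'''(x)\|_x\le2$. For (1) we take $f=-\log\det$, $N=n(n+1)/2$ and $\nu=n$.

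We use the following standard facts [15, Chapter 4], in which $r=\|y-x\|_x$. If $x\in Q$ and $r<1$, then $y\in Q$ and
$$(1-r)\|h\|_x\le\|h\|_y\le(1-r)^{-1}\|h\|_x.\tag{3}$$
For all $x,y\in Q$,
$$(f'(y)-f'(x))[y-x]\ge\frac{r^2}{1+r},\qquad f'(x)[y-x]\le\nu.\tag{4}$$
Finally, suppose that a linear form on $L$ differs from $f'(x)|_L$ by at most $\delta<1$ in the norm $\|\cdot\|_x$. Then it equals $f'(y)|_L$ for a unique $y\in Q\cap(x+L)$, and
$$\|y-x\|_x\le\delta/(1-\delta).\tag{5}$$

**Proposition 1** *For $x\in Q$ and $y\in\overline Q$, we have $\|y-x\|_x\le4\nu-2f'(x)[y-x]$.*

*Proof:* Let $h=y-x$ and $r=\|h\|_x$. The right hand side is at least $2\nu$ by (4), so we may assume $r\ge2$. For $z=x+h/r\in Q$, (4) gives $f'(z)[h]-f'(x)[h]\ge r/2$ and $f'(z)[h]\le\nu/(1-1/r)\le2\nu$. □

Given a barrier $F$ on $Q$ with $F''\succ0$, the *short step affine scaling algorithm for $F$* with fixed stepsize $\lambda>0$ is
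$$x_{k+1}=\arg\min\{\,c^tx\mid x\in x_k+L,\ \ F''(x_k)[x-x_k,x-x_k]\le\lambda^2\,\}.\tag{6}$$
For $F=-\log\det$ this is the short step algorithm of [12]. We measure the starting point by
$$R=\max\{\,\|y-x_0\|_{x_0}\mid y\text{ feasible},\ c^ty\le c^tx_0\,\}\ \ge1.\tag{7}$$
For (1), $R$ is at most the Frobenius diameter of the initial level set divided by the smallest eigenvalue of $X_0$.

## 3 An Example of a Barrier

Fix $0<\epsilon\le1/4$ and let $P=\max\{N,\nu,1/\epsilon\}$. All parameters of the construction are powers of one small number $s$:
$$\eta=s^5,\qquad\rho=s^{20},\qquad\ell=\rho^2,\qquad\omega=\rho^{-6},\qquad\lambda_0=\omega^{-2}.\tag{8}$$

We write $O(t)$ for a quantity bounded in norm by an absolute constant times $t$, and $O^*(t)$ for one bounded by $P^{O(1)}t$. The implied exponents are absolute, and do not depend on $s$ once $s$ is below a suitable fixed power of $1/P$. Only finitely many such estimates occur. We may therefore take $s=P^{-K_0}$, with an absolute constant $K_0$ so large that each quantity $O^*(s)$ below is as small as required.

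The oscillations will be supported on small ellipsoids $B(z,r)=\{x\mid\|x-z\|_z\le r\}$. To obtain polynomial bounds, we need cutoff functions with only polynomial overlap. The first half of the next proof adapts the proof by Füredi and Kang [7] of a covering theorem of Erdős and Rogers [6].

**Proposition 2** *There is a countable family of $C^\infty$ functions $\chi_i:Q\to[0,1]$ with locally finite supports, each having a center $z_i$ and one of $M=480N^2+1$ colors, such that*

1. *$\chi_i$ is supported in $B(z_i,2\rho)$, and $\|\chi_i^{(r)}(x)\|_x=O^*(\rho^{-r})$ for $r\le4$;*
2. *for every $x\in Q$, some $\chi_i(x)$ equals $1$;*
3. *distinct members of the same color have disjoint supports.*

*Proof:* Put $\delta=1/(10N)$. By (3), the local norms at points of $B(x,10\rho)$ agree up to a factor $1+O(\rho)$, and $\rho$ is much smaller than $\delta$. Hence the measure $\mathrm{vol}$ with density $\sqrt{\det f''}$, multiplied by a suitable constant, satisfies
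$$t^N/2\le\mathrm{vol}\,B(x,t\rho)\le2t^N\qquad(x\in Q,\ 0<t\le10).$$
Let $Y\subset Q$ be a maximal set for which the ellipsoids $B(y,\delta\rho/4)$, $y\in Y$, are disjoint. Comparing volumes, we see that each $B(x,4\rho)$ contains at most $4(200N)^N$ points of $Y$. By maximality, $Q$ can be partitioned into Borel sets $V_y\subset B(y,\delta\rho)$.

Form a random set $Z$ by selecting each $y\in Y$ independently with probability $1-\exp(-20N^2\,\mathrm{vol}\,V_y)$. Let $E_y$ be the event that $B(y,(1+2\delta)\rho)$ contains no point of $Z$, or that $B(y,(1+8\delta)\rho)$ contains more than $240N^2$ points of $Z$.

The sets $V_{y'}$ with $y'$ in the first ellipsoid cover $B(y,\rho)$. Thus the first alternative has probability at most $e^{-10N^2}$. The sets $V_{y'}$ with $y'$ in the second ellipsoid lie in $B(y,(1+1/N)\rho)$, whose measure is less than $6$. The number $J$ of selected points in the second ellipsoid therefore satisfies $\mathbf E\,2^J\le e^{120N^2}$. By Markov's inequality, the second alternative also has probability at most $e^{-10N^2}$.

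The Lovász local lemma [1] states that finitely many events of probability at most $p$, each mutually independent of all but $D$ of the others, can all be avoided if $ep(D+1)\le1$. Here $E_y$ is independent of the family of events $E_{y'}$ with $y'\notin B(y,4\rho)$, and
$$e\cdot2e^{-10N^2}\cdot4(200N)^N\le1.$$
Each event depends on finitely many selections, so compactness of $\{0,1\}^Y$ gives a set $Z$ avoiding all of them. Consequently, every $x\in Q$ lies in $B(z,(1+4\delta)\rho)$ for some $z\in Z$, and in $B(z,(1+6\delta)\rho)$ for at most $240N^2$ points $z\in Z$.

For $z\in Z$, take smooth functions $b_z,\tilde b_z$ of $\|x-z\|_z^2$, with values in $[0,1]$ and $r$-th derivatives $O^*(\rho^{-r})$ for $r\le4$, as follows. The function $b_z$ is $1$ up to radius $(1+4\delta)\rho$ and $0$ beyond $(1+5\delta)\rho$. The function $\tilde b_z$ is $1$ up to radius $(1+5\delta)\rho$ and $0$ beyond $(1+6\delta)\rho$. Fix a smooth $\zeta:R\to[0,1]$ which is $1$ on $[-1/4,1/4]$ and is supported in $[-1/3,1/3]$. Enumerate $Z$, and define
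$$r_z=\sum_{z'<z}\tilde b_{z'},\qquad\chi_{(z,q)}=b_z\cdot\zeta(r_z-q/2)\qquad(q=0,\dots,480N^2).$$
Give $\chi_{(z,q)}$ the center $z$ and the color $q$. The first two assertions follow from the covering property. If $z'<z$, then $r_z\ge r_{z'}+1$ on the support of $b_{z'}$, which proves the third. □

Next we choose the directions of the oscillations. For each $i$, take a basis $u_1,\dots,u_N$ which is orthonormal for $\langle\cdot,\cdot\rangle_{z_i}$. Let $\hat\xi_{ij}$, $j=1,\dots,N^2$, list the vectors $u_a$, with weight $w_j=4-N$, and the vectors $u_a\pm u_b$ $(a<b)$, with weight $w_j=1/2$. Expanding the fourth powers gives a version of Liouville's identity:
$$\sum_jw_j\langle\hat\xi_{ij},h\rangle_{z_i}^4=3\|h\|_{z_i}^4.\tag{9}$$
Let $\hat v_i$ be the gradient of $f$ at $z_i$ in the same inner product, and put
$$\hat g_{ij1}=s\hat v_i,\qquad\hat g_{ij2}=\hat\xi_{ij}-\tfrac s2\hat v_i,\qquad\hat g_{ij3}=-\hat\xi_{ij}-\tfrac s2\hat v_i.\tag{10}$$
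We call the three indices $(i,j,1),(i,j,2),(i,j,3)$ a *triad*.

To exclude unwanted resonances, we bend the wave fronts. Choose $2MN^2$ positive integers satisfying no nontrivial integer linear relation whose coefficient vector has $1$-norm at most $6$. A greedy choice excludes at most $6(4MN^2+1)^5$ values at each stage, so these integers can be taken to be $O^*(1)$. Multiply them by $20$, and assign two of them to each pair consisting of a color and an index $j$. Let $m_{ij1},m_{ij2}$ be the two assigned to the color of $i$ and to $j$, and let $m_{ij3}=-m_{ij1}-m_{ij2}$.

Our barrier is $F=f+\varphi$, where
$$\theta_{ijr}(x)=\langle\hat g_{ijr},x-z_i\rangle_{z_i}+\tfrac12m_{ijr}\|x-z_i\|_{z_i}^2,\tag{11}$$
$$\varphi(x)=-\frac{\eta}{\omega^2}\sum_{i,j}\chi_i(x)\,w_j^{1/3}\sum_{r=1}^3\sin\big(\omega\theta_{ijr}(x)\big).\tag{12}$$
Here $w_j^{1/3}$ is the real cube root. The three phases of a triad sum to zero. Note that $\varphi$ does not depend on $c$, $L$, $x_0$ or $\lambda$.

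Each point lies in at most $M$ of the supports, and each differentiation contributes a factor $O^*(\omega)$. Hence
$$\|\varphi^{(r)}(x)\|_x=O^*(\eta\,\omega^{r-2})\qquad(0\le r\le4).\tag{13}$$
In particular,
$$|\varphi(x)|\le\epsilon,\qquad\|\varphi'(x)\|_x\le\epsilon,\qquad\|\varphi''(x)\|_x\le\epsilon\qquad(x\in Q),\tag{14}$$
and $\|\varphi'''(x)\|_x\le\omega$.

## 4 Global Convergence

Fix $0<\lambda\le\lambda_0$. We first follow the algorithm for $F$ over a short stretch, beginning at an arbitrary interior feasible point $x_0$.

Through Corollary 5, $L$ carries the inner product $\langle\cdot,\cdot\rangle=\langle\cdot,\cdot\rangle_{x_0}$, with norm $|\cdot|$. The symbols $\nabla$ and $\nabla^2$ refer to restrictions to $x_0+L$. We identify $c$ with the gradient of the objective in $L$, and scale the objective so that $|c|=1$. Put $d=\dim L$ and $v=\nabla f(x_0)$.

Let $\alpha=(i,j,r)$ range over the indices with $\chi_i(x_0)\ne0$. There are at most $3MN^2$ of them, and the different $i$ that occur have different colors. Put $a_\alpha=\chi_i(x_0)w_j^{1/3}$, and define $g_\alpha\in L$ by
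$$\langle g_\alpha,h\rangle=\langle\hat g_\alpha,h\rangle_{z_i}\qquad(h\in L).$$
Define $\xi_{ij},v_i\in L$ from $\hat\xi_{ij},\hat v_i$ in the same way. Then $|g_\alpha|\le2$ and $v_i=v+O^*(\rho)$.

Let $\Lambda$ be the space of vectors $\vartheta=(\vartheta_\alpha)$ whose entries sum to zero on each triad. For a function on $\Lambda$ which is $2\pi$-periodic in the entries, "mean" denotes its average over the corresponding torus. For an integer vector $q$, the function $\exp(\sqrt{-1}\,q^t\vartheta)$ is identically $1$ on $\Lambda$ if $q$ is constant on each triad, and has mean zero otherwise. Define
$$A(\vartheta)=\sum_\alpha a_\alpha\sin\vartheta_\alpha\;g_\alpha\otimes g_\alpha,\qquad\sigma(\vartheta)=\langle c,(I+\eta A)^{-1}c\rangle^{1/2},\qquad\mathcal D=\sum_\alpha g_\alpha\frac{\partial}{\partial\vartheta_\alpha},$$
and
$$G(\vartheta)=-\mathcal D\sigma=\frac{\eta}{2\sigma}\sum_\alpha a_\alpha\cos\vartheta_\alpha\,\langle g_\alpha,(I+\eta A)^{-1}c\rangle^2g_\alpha.\tag{15}$$
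We shall see that $G$ describes the error of one step, and that the iterates sample the phases with density $\det(I+\eta A)$. We therefore compute
$$\bar G=\operatorname{mean}\big(G\det(I+\eta A)\big).$$

**Proposition 3** *There are scalars $\kappa,\kappa_1=O^*(1)$, with $\kappa\ge|v|^2/4$, such that*
$$\bar G=-s^{18}\kappa\,v+\kappa_1c+O^*(s^{19}).\tag{16}$$

*Proof:* Expand in $\eta$:
$$\sigma=1+\eta\sigma_1+\eta^2\sigma_2+\eta^3\sigma_3+\cdots,\qquad\det(I+\eta A)=1+\eta e_1+\eta^2e_2+\cdots,$$
where
$$\sigma_1=-\tfrac12\langle c,Ac\rangle,\quad\sigma_2=\tfrac12|Ac|^2-\tfrac18\langle c,Ac\rangle^2,\quad e_1=\operatorname{tr}A,\quad e_2=\tfrac12\big((\operatorname{tr}A)^2-\operatorname{tr}A^2\big).$$
The vectors $g_\alpha$ of a triad sum to zero, so each component of $\mathcal D$ differentiates along $\Lambda$. Thus $\mathcal D\sigma_r$ has mean zero, and we may integrate by parts. The function $e_1\mathcal D\sigma_1$ is odd in $\vartheta$ and also has mean zero. Hence
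$$\bar G=\eta^3\operatorname{mean}(\sigma_2\,\mathcal De_1-e_2\,\mathcal D\sigma_1)+O^*(\eta^4).\tag{17}$$

With $p_\alpha=\langle g_\alpha,c\rangle$, we have
$$\sigma_2=\sum_{\alpha,\beta}a_\alpha a_\beta\sin\vartheta_\alpha\sin\vartheta_\beta\Big(\tfrac12p_\alpha p_\beta\langle g_\alpha,g_\beta\rangle-\tfrac18p_\alpha^2p_\beta^2\Big),\qquad\mathcal De_1=\sum_\gamma a_\gamma\cos\vartheta_\gamma\,|g_\gamma|^2g_\gamma,$$
$$e_2=\tfrac12\sum_{\alpha,\beta}a_\alpha a_\beta\sin\vartheta_\alpha\sin\vartheta_\beta\big(|g_\alpha|^2|g_\beta|^2-\langle g_\alpha,g_\beta\rangle^2\big),\qquad-\mathcal D\sigma_1=\tfrac12\sum_\gamma a_\gamma\cos\vartheta_\gamma\,p_\gamma^2g_\gamma.$$
The mean of $\sin\vartheta_\alpha\sin\vartheta_\beta\cos\vartheta_\gamma$ is $-1/4$ if $\alpha,\beta,\gamma$ are the three members of a triad, and is zero otherwise. Therefore
$$\bar G=-\frac{\eta^3}4\sum_{i,j}\chi_i(x_0)^3\,w_j\,\Gamma(g_{ij1},g_{ij2},g_{ij3})+O^*(\eta^4).\tag{18}$$
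Here $\Gamma(g_1,g_2,g_3)=\gamma_1g_1+\gamma_2g_2+\gamma_3g_3$, where
$$\gamma_3=|g_3|^2\Big(p_1p_2\langle g_1,g_2\rangle-\tfrac14p_1^2p_2^2\Big)+\tfrac12p_3^2\big(|g_1|^2|g_2|^2-\langle g_1,g_2\rangle^2\big),$$
and $\gamma_1,\gamma_2$ are obtained by cyclic permutation.

In view of (10), substitute $g_1=su$, $g_2=\xi-su/2$ and $g_3=-\xi-su/2$, with $u,\xi=O^*(1)$. Write
$$p=\langle u,c\rangle,\quad q=\langle\xi,c\rangle,\quad U=|u|^2,\quad V=|\xi|^2,\quad W=\langle u,\xi\rangle.$$
Then
$$\gamma_1=s^2U(q^2V-\tfrac14q^4)+O^*(s^3),\quad\gamma_2=s^2E_0-s^3E_1+O^*(s^4),\quad\gamma_3=s^2E_0+s^3E_1+O^*(s^4),$$
where
$$E_0=V\big(pqW-\tfrac14p^2q^2\big)+\tfrac12q^2(UV-W^2),\qquad E_1=\tfrac p4\big(2qW^2-pq^2W-2pVW+p^2qV\big).$$
Thus $\Gamma=s^3\Gamma_0(u,\xi)+O^*(s^4)$, with
$$\Gamma_0(u,\xi)=\big(U(q^2V-\tfrac14q^4)-E_0\big)u-2E_1\xi.\tag{19}$$

The polynomial $\Gamma_0$ is homogeneous of degree four in $\xi$. By (3), (9) and polarization, $\sum_jw_j\xi_{ij}^{\otimes4}$ differs by $O^*(\rho)$ from the fourth moment tensor of a standard Gaussian vector $\xi$ in $L$. Consequently,
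$$\sum_jw_j\Gamma_0(v_i,\xi_{ij})=\mathbf E\,\Gamma_0(v,\xi)+O^*(\rho).\tag{20}$$
The Gaussian moments we need are
$$\mathbf Eq^4=3,\quad\mathbf Eq^2V=d+2,\quad\mathbf EqWV=(d+2)p,\quad\mathbf Eq^2W^2=U+2p^2,$$
$$\mathbf EqW^2\xi=2pu+Uc,\quad\mathbf Eq^2W\xi=u+2pc,\quad\mathbf EVW\xi=(d+2)u,\quad\mathbf EqV\xi=(d+2)c.$$
Writing $\equiv$ for equality up to a multiple of $c$, we obtain
$$\mathbf EE_0=\tfrac{3d+2}4p^2+\tfrac{d+1}2U,\qquad\mathbf EE_1\xi\equiv-\tfrac{2d+1}4p^2u,$$
and so
$$\mathbf E\,\Gamma_0(u,\xi)\equiv\tfrac14\big((2d+3)U+dp^2\big)u.\tag{21}$$
Since $\eta^3s^3=s^{18}$ and $\eta^4=s^{20}$, equations (18)–(21) give (16) with
$$\kappa=\frac1{16}\big((2d+3)|v|^2+d\langle v,c\rangle^2\big)\sum_i\chi_i(x_0)^3.$$
The last sum lies between $1$ and $M$ by Proposition 2. □

Now we turn to the iterates. The iteration (6) reads
$$x_{k+1}=x_k-\Delta_kD_k,\qquad D_k=\nabla^2F(x_k)^{-1}c,\qquad\Delta_k=\lambda\langle c,D_k\rangle^{-1/2}.$$
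Put $t_k=\Delta_0+\dots+\Delta_{k-1}$, and let $K$ be the first index with $t_K\ge\ell$. As long as $|x_k-x_0|\le4\ell$, (3) and (14) give $|D_k|\le2$ and $\lambda/2\le\Delta_k\le2\lambda$. By induction, $K$ is finite and
$$t_K\le2\ell,\qquad K\le2t_K/\lambda,\qquad|x_k-x_0|\le4\ell\quad(k\le K).\tag{22}$$

**Proposition 4** *We have*
$$\nabla F(x_K)=\nabla F(x_0)-t_Kc+\lambda\omega t_K\big(\bar G+O^*(s^{20})\big).\tag{23}$$

*Proof:* For $x\in x_0+L$ with $|x-x_0|\le4\ell$, put $\vartheta(x)=(\omega\theta_\alpha(x))_\alpha\in\Lambda$. On this set,
$$\nabla\theta_\alpha=g_\alpha+O^*(\rho),\qquad\chi_i(x)-\chi_i(x_0)=O^*(\ell/\rho)=O^*(\rho).$$
The second estimate holds for every $i$, including those with $\chi_i(x_0)=0$. When (12) is differentiated, a derivative which does not fall on a trigonometric factor contributes $O^*(1/\rho)$ in place of $\omega$. Hence, on $L$,
$$\begin{aligned}\nabla\varphi(x)&=-\omega^{-1}\Big(\eta\sum_\alpha a_\alpha\cos\vartheta_\alpha(x)\,g_\alpha+O^*(\rho)\Big),\\ \nabla^2F(x)&=I+\eta A(\vartheta(x))+O^*(\rho),\\ \varphi'''(x)&=\omega\Big(\eta\sum_\alpha a_\alpha\cos\vartheta_\alpha(x)\,g_\alpha^{\otimes3}+O^*(\rho)\Big).\end{aligned}\tag{24}$$

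*The error of one step.* Expand $\nabla f$ to first order and $\nabla\varphi$ to second order at $x_k$. The remainders are $O(\lambda^2)$ and, by (13), $O^*(\lambda^3\omega^2)=O^*(\lambda^2)$. Thus
$$\nabla F(x_{k+1})-\nabla F(x_k)=-\Delta_kc+\tfrac12\Delta_k^2\,\varphi'''(x_k)[D_k,D_k,\cdot]+O^*(\lambda^2).$$
By (15) and (24), this becomes
$$\nabla F(x_{k+1})-\nabla F(x_k)=-\Delta_kc+\lambda\omega\Delta_k\big(G(\vartheta(x_k))+O^*(\rho)\big).\tag{25}$$
It remains to average $G(\vartheta(x_k))$ with the weights $\Delta_k$.

*Comparison with a trajectory of $f$.* For $0\le t\le t_K$, define $y(t)\in x_0+L$ by
$$\nabla f(y(t))=\nabla F(x_0)-tc.$$
The right hand side is within $3\ell$ of $\nabla f(x_0)$. By (5), $y(t)$ exists and $|y(t)-x_0|\le4\ell$. The curve is of class $C^2$, and differentiating its equation twice gives $y'=-c+O(\ell)$ and $|y''|\le3$. Put $\tau(t)=\vartheta(y(t))$.

For $t_k\le t\le t_{k+1}$, summation of (25) gives
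$$\nabla f(y(t))-\nabla f(x_k)=\nabla\varphi(x_k)+O^*(\lambda+\lambda\omega\ell)=\nabla\varphi(x_k)+O^*(\rho/\omega).$$
The left hand side equals $(I+O(\ell))(y(t)-x_k)$. Hence $\omega(y(t)-x_k)=\omega\nabla\varphi(x_k)+O^*(\rho)$, and (24) yields
$$\tau(t)=\Psi(\vartheta(x_k))+O^*(\rho),\tag{26}$$
where
$$\Psi(\vartheta)=\vartheta-\eta\,b(\vartheta),\qquad b_\alpha(\vartheta)=\sum_\beta a_\beta\langle g_\alpha,g_\beta\rangle\cos\vartheta_\beta.$$

The map $\eta b:\Lambda\to\Lambda$ is periodic and has Lipschitz constant at most $1/2$. Thus $\Psi$ is a diffeomorphism of $\Lambda$ and of the torus, and its inverse has Lipschitz constant at most $2$. Its derivative is $I+\eta J_1J_2$, where $J_1:L\to\Lambda$ and $J_2:\Lambda\to L$ are
$$J_1h=(\langle g_\alpha,h\rangle)_\alpha,\qquad J_2\psi=\sum_\beta a_\beta\sin\vartheta_\beta\;\psi_\beta\,g_\beta.$$
Since $J_2J_1=A$, the Jacobian of $\Psi$ is $\det(I+\eta A)$. By a change of variables,
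$$\operatorname{mean}(G\circ\Psi^{-1})=\bar G.\tag{27}$$

*Reduction to a trigonometric polynomial.* The point $\vartheta=\Psi^{-1}(\tau)$ satisfies $\vartheta=\tau+\eta b(\vartheta)$, so
$$\vartheta=\tau+\eta\,b(\tau)+\eta^2b'(\tau)b(\tau)+O^*(\eta^3).$$
Insert this in $G=-\sum_{r=1}^3\eta^r\mathcal D\sigma_r+O^*(\eta^4)$ and expand at $\tau$. As trigonometric polynomials, $b$ has degree at most one and $\sigma_r$ has degree at most $r$. The resulting coefficient of $\eta^r$ therefore has degree at most $r$, and
$$G(\Psi^{-1}(\tau))=\sum_{\|q\|_1\le3}G_q\exp(\sqrt{-1}\,q^t\tau)+O^*(\eta^4),\qquad\sum_q|G_q|=O^*(1),\tag{28}$$
where $q$ ranges over integer vectors.

*Averaging along the trajectory.* Suppose that $\|q\|_1\le3$ and that $q$ is nonconstant on some triad. Then
$$\sum_\alpha q_\alpha m_\alpha=\sum_{i,j}\big((q_{ij1}-q_{ij3})m_{ij1}+(q_{ij2}-q_{ij3})m_{ij2}\big).$$
The coefficient vector on the right is nonzero and has $1$-norm at most $6$. The different $i$ have different colors, so the sum is a nonzero multiple of $20$. Since $\|y'\|_{z_i}^2=1+O(\rho)$, we obtain
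$$\frac{|q^t\tau''(t)|}{\omega}=\Big|\sum_\alpha q_\alpha\big(m_\alpha\|y'\|_{z_i}^2+\langle\nabla\theta_\alpha,y''\rangle\big)\Big|\ge20-3\cdot2\cdot3-O^*(\rho)\ge1.$$
Van der Corput's lemma [20, Chapter V] states that if a real $C^2$ function $\psi$ satisfies $|\psi''|\ge\omega$ on an interval, then the integral of $\exp(\sqrt{-1}\,\psi)$ over that interval is $O(\omega^{-1/2})$. Here $\omega^{-1/2}=\rho\ell\le\rho t_K$.

The remaining exponentials in (28) are identically $1$ on $\Lambda$. So the time average of every exponential in (28) is within $O(\rho)$ of its mean. Since $G\circ\Psi^{-1}$ has Lipschitz constant $O^*(1)$, equations (26)–(28) give
$$\sum_{k<K}\Delta_kG(\vartheta(x_k))=\int_0^{t_K}G(\Psi^{-1}(\tau(t)))\,dt+O^*(\rho t_K)=t_K\big(\bar G+O^*(\rho+\eta^4)\big).$$
As $\rho=\eta^4=s^{20}$, summing (25) completes the proof. □

The next corollary says that the errors of these $K$ steps act as one centering step.

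**Corollary 5** *We have $K\le1/\lambda$, and there are $\mu\in[2\lambda^2K,1]$, $t\ge0$ and $e\in L$ such that*
$$\nabla F(x_K)=(1-\mu)\nabla F(x_0)-tc+e,\qquad|e|\le\mu/16.\tag{29}$$

*Proof:* The bound on $K$ follows from (22). Put
$$\kappa'=\kappa+10^{-4},\qquad\mu=\lambda\omega t_Ks^{18}\kappa',\qquad t=t_K(1-\lambda\omega\kappa_1).$$
Since $\lambda\omega\le1/\omega$, we have $t\ge0$ and $\mu\le1$. Since $t_K\ge\lambda K/2$ and $\omega s^{18}=s^{-102}$, we have $\mu\ge2\lambda^2K$. By (16) and (23), the equation in (29) holds with
$$e/\mu=\nabla\varphi(x_0)+10^{-4}v/\kappa'+O^*(s).$$
Finally, $\kappa'\ge|v|^2/4+10^{-4}\ge|v|/100$, so $|e|/\mu\le1/100+O^*(s)\le1/16$. □

**Theorem 6** *Let $f$ be a $\nu$-self-concordant barrier for $Q\subset R^N$, and let $0<\epsilon\le1/4$. There are a number $\lambda_0=\max\{N,\nu,1/\epsilon\}^{-O(1)}$ and a $C^\infty$ function $\varphi$, satisfying (14) and $\|\varphi'''(x)\|_x\le\lambda_0^{-1/2}$, with the following property.*

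*Take any problem (2) with nonconstant objective and bounded level sets, any interior starting point, and any fixed stepsize $0<\lambda\le\lambda_0$. Then the algorithm (6) for $F=f+\varphi$ decreases the objective at every step, and*
$$c^tx_{k+1}-c^*\le\Big(1-\frac{\lambda}{30\nu}\Big)(c^tx_k-c^*)\qquad\text{for all }k\ge\lambda^{-2}\log(9R).\tag{30}$$
*In particular, every accumulation point is optimal.*

No nondegeneracy, strict complementarity or initial centrality is assumed.

*Proof:* Monotonicity is clear from (6). Apply Corollary 5 repeatedly to divide the iterations into stretches beginning at $0=k_0<k_1<\cdots$. Write $\bar x_j=x_{k_j}$, and let $\mu_j,e_j$ belong to the $j$-th stretch. We regard $e_j$ as a linear form on $L$, so that $|e_j[h]|\le\mu_j\|h\|_{\bar x_j}/16$.

Define linear forms on $L$ by $\pi_0=F'(x_0)|_L$ and $\pi_{j+1}=(1-\mu_j)\pi_j+e_j$. By (29) and induction, there are $T_j\ge0$ with
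$$F'(\bar x_j)[h]=\pi_j[h]-T_j\,c^th\qquad(h\in L).$$
Let $S_j$ be the compact set of feasible points $y$ with $c^ty\le c^t\bar x_j$, and put
$$W_j=\max\{\pi_j[y-y']\mid y,y'\in S_j\}.$$
For $y\in S_j$ we have $-F'(\bar x_j)[y-\bar x_j]\le W_j$. Proposition 1 and (14) give
$$\|y-\bar x_j\|_{\bar x_j}\le4\nu+2W_j+\tfrac12\|y-\bar x_j\|_{\bar x_j},$$
and hence
$$\|y-\bar x_j\|_{\bar x_j}\le8\nu+4W_j\qquad(y\in S_j).\tag{31}$$
Since $S_{j+1}\subset S_j$, it follows that
$$W_{j+1}\le(1-\mu_j)W_j+\frac{\mu_j}{8}(8\nu+4W_j)=2\nu+\Big(1-\frac{\mu_j}2\Big)(W_j-2\nu).$$
Now $W_0\le2(\sqrt\nu+\epsilon)R\le3\nu R$ and $\mu_j/2\ge\lambda^2(k_{j+1}-k_j)$. Therefore
$$W_j\le2\nu+3\nu R\exp(-\lambda^2k_j).\tag{32}$$

Let $k\ge\lambda^{-2}\log(9R)$, and choose $j$ with $k_j\le k<k_{j+1}$. Then $k_j\ge k-1/\lambda\ge\lambda^{-2}\log(3R)$, so $W_j\le3\nu$. For an optimal solution $x^*$, (31), (22) and (3) give $\|x^*-x_k\|_{x_k}\le21\nu$. By (14), the point $x_k+\frac{\lambda}{30\nu}(x^*-x_k)$ lies in the ellipsoid of (6). This proves (30). □

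**Corollary 7** *For $n\ge2$ and $0<\epsilon\le1/4$, there are a number $\Omega\le(n/\epsilon)^{O(1)}$ and a smooth function $\varphi$ satisfying (14) such that*
$$\hat F=\Omega\,(-\log\det+\varphi)$$
*is a self-concordant barrier for the semidefinite cone of order $n$, with parameter at most $3n\Omega$, and the following holds.*

*Take any problem (1) with nonconstant objective and with primal and dual interior feasible solutions. From any interior starting point and with any fixed stepsize $0<\lambda\le1$, the algorithm (6) for $\hat F$ reduces the initial optimality gap by a factor $\delta\in(0,1)$ as soon as*
$$k\ge1+\frac{\Omega}{\lambda^2}\log(9R)+\frac{30n\sqrt\Omega}{\lambda}\log\frac1\delta.$$

*Proof:* Take $\Omega=\lambda_0^{-2}=\omega^4$. In the norm defined by $\hat F''$, the third derivative of $\hat F$ is at most $\Omega^{-1/2}(2+\omega)(1-\epsilon)^{-3/2}\le2$. The squared norm of its first derivative is at most $\Omega(\sqrt n+\epsilon)^2/(1-\epsilon)\le3n\Omega$. Since $\varphi$ is bounded, $\hat F$ is a barrier. The algorithm for $\hat F$ with stepsize $\lambda$ is the algorithm for $F$ with stepsize $\lambda\lambda_0$, so Theorem 6 applies. □

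## 5 Perturbations for Which the Algorithm Still Fails

Muramatsu's program [12] is
$$\min\ x+y\quad\text{subject to}\quad X=\begin{pmatrix}x&1\\1&y\end{pmatrix}\succeq0.\tag{33}$$
Its unique optimal solution is $(1,1)$. We write $z=(x,y)$, $\delta=xy-1$ and $f(z)=-\log\delta$. The next proof follows the plan of [12]: we show that $\delta$ decays geometrically, so that the iterates can travel only a short distance.

**Theorem 8** *Let $0<\lambda\le1/2$, and let $\varphi$ be a $C^3$ function with $\|\varphi'(z)\|_z\le1/100$ and $\|\varphi''(z)\|_z\le1/100$ on the interior of the feasible region of (33). Assume that one of the following holds on this whole set:*

1. *$\|\varphi'''(z)\|_z\le1/100$;*
2. *$\|\varphi''(z)\|_z\le\lambda/100$.*

*Then the algorithm (6) for $F=f+\varphi$ with stepsize $\lambda$ converges to a non-optimal point from a nonempty open set of starting points.*

Thus, for $-\log\det$ of order two and $\epsilon\le1/200$, the third derivative cannot be included in (14), and every admissible $\lambda_0$ in Theorem 6 is less than $100\epsilon$.

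*Proof:* Let $\mathcal U$ be the set of interior feasible points within Euclidean distance $r_0$ of $\bar z=(1/2,2)$, where $r_0$ is a small absolute constant. On $\mathcal U$, $\delta$ is small and $y-x$ is close to $3/2$. Put $u=(1,-1)$ and
$$\psi(z)=-f'(z)[u]=\frac{y-x}{\delta},\qquad\Phi(z)=-F'(z)[u].$$
We have $\|u\|_z^2=((y-x)^2+2\delta)/\delta^2$. Hence $\|u\|_z=(1+O(\delta))\psi$ and $0.98\le\Phi/\psi\le1.02$ on $\mathcal U$.

Let $h=(a,b)$ be the step from $z\in\mathcal U$, and let $r=\|h\|_z$. Then $0.994\lambda\le r\le1.006\lambda$. The vector $F''(z)h$ is a multiple of $(1,1)$, so
$$\Phi'(z)[h]=0.\tag{34}$$
Put $A=(ya+xb)/\delta$, $B=ab/\delta$ and $T=A+B$. The numbers $A$ and $B$ are the trace and determinant of $X^{-1/2}\operatorname{diag}(a,b)X^{-1/2}$, whose Frobenius norm is $r\le0.503$. Therefore $|B|\le r^2/2$, $T=O(r)$ and $1/5\le1+T\le3$. Moreover,
$$r^2=A^2-2B=\frac{y^2a^2+x^2b^2+2ab}{\delta^2}\ge\frac{y^2a^2+x^2b^2}{xy\,\delta},\tag{35}$$
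so the Euclidean length of $h$ is $O(r\sqrt\delta)$.

The new value of $\delta$ is $\delta(1+T)$, which gives
$$\psi(z+h)-\psi(z)-\psi'(z)[h]=\psi(z)\Big(\frac{T^2}{1+T}-B\Big)-\frac{b-a}{\delta}\cdot\frac{T}{1+T}.\tag{36}$$
The last term is $O(\sqrt\delta)\,r^2\psi(z)$. We claim that $T^2/(1+T)-B\ge r^2/6$. If $B\le0$, then $T^2\ge A^2/2-B^2\ge A^2/2-|B|/2$, and so $T^2/3+|B|\ge(A^2+2|B|)/6=r^2/6$. If $B>0$, then (35) gives $B\le\delta r^2/2$ and $|A|\ge r$, and so $T^2/3-B\ge(1/3-O(\delta))r^2$. This proves the claim.

By (3), local norms on the segment $[z,z+h]$ are at most $2.02$ times the norm at $z$. In the two cases of the theorem,
$$\big|\varphi'(z+h)[u]-\varphi'(z)[u]-\varphi''(z)[h,u]\big|$$
is therefore at most $\frac{2.02^3}{200}r^2\|u\|_z$ and $\frac{2.02^2+1}{100}\lambda r\|u\|_z$, respectively. Both bounds are below $0.06\,r^2\|u\|_z$. Together with (34) and (36), this yields
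$$\Phi(z+h)-\Phi(z)\ge\big(\tfrac16-0.06-O(\sqrt\delta)\big)r^2\psi(z)\ge\frac{\lambda^2}{20}\Phi(z).$$

As long as the iterates remain in $\mathcal U$, it follows that $\delta_k=O(\delta_0)(1+\lambda^2/20)^{-k}$. The sum of the Euclidean lengths of their steps is then at most
$$\sum_kO(\lambda\sqrt{\delta_k})=O(\sqrt{\delta_0}/\lambda).$$
Start at distance less than $r_0/3$ from $\bar z$, with $\delta_0$ so small that this bound is less than $r_0/3$. Such points form a nonempty open set. By induction, the iterates never leave $\mathcal U$. They converge to a point within $r_0$ of $\bar z$, which is not optimal. □

## 6 Concluding Remarks

Rescaling alone cannot produce Corollary 7. Multiplying $-\log\det$ by a large constant only shortens the step, and by [12] every fixed short step fails. The improvement comes from the third derivative of $\varphi$, which turns the discretization error into the contraction (29). Since Theorem 6 uses only self-concordance, it applies equally to LP and to second-order cone programming.

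The result is a limit on counterexamples, and we do not propose it as a practical method. The exponents in the polynomial bounds are very large. The centers $z_i$ come from an existence argument, so we have bounded the number of iterations but not the arithmetic cost. The sequence of iterates itself is shown to converge only when the optimal solution is unique.

Our proof does not cover the long step strategy, because (15) depends on the normalization of the step by the ellipsoid. The construction also does not preserve logarithmic homogeneity. We do not know whether a logarithmically homogeneous barrier, or one computable in polynomial time, can have the property in Corollary 7.
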